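# Seven Tractable Extensions of the Horn Fragment in Ontology-Mediated Querying

Claude

*Autonomous unpublished manuscript*

## Abstract

The union of two ontologies with PTime query evaluation can be coNP-hard. We ask which sentences can be added to the Horn fragment of a logic so that all ontologies built from them remain tractable. We consider $\mathcal{ALC}$, $\mathcal{ALCI}$, $\mathcal{ALCIQ}$ and the guarded logics uGF, uGF(=) and uGC₂(=). The Horn fragment of such a logic consists of all its sentences that are equivalent to first-order Horn sentences.

We prove that every language between the Horn fragment and the full logic is Datalog$^{\neq}$-rewritable or coNP-hard, with no restriction on quantifier depth. Unless PTime = NP, exactly seven of these languages are maximal among those that are tractable and closed under renaming of symbols. Each is defined by preservation under a single Boolean power, and membership in each is decidable. For $\mathcal{ALCHIQ}$ of depth one, again unless PTime = NP, there is a largest tractable language, even if languages are only required to contain some standard Horn description logic axioms.

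**Keywords:** Ontology-Mediated Querying; Horn Logic; Dichotomies; Boolean Powers

## 1 Introduction

An ontology-mediated query is evaluated over all models of a database and an ontology. The data complexity of this task has been studied at two levels. At the level of *ontology languages*, many Horn languages are known to be tractable, and many particular extensions of them are known to be coNP-hard [3, 14]. At the level of *individual ontologies*, one aims to classify every ontology of an expressive logic [11, 16].

The second level is complicated. In $\mathcal{ALC}$, the classification subsumes that of finite-domain constraint satisfaction problems (CSPs), and tractability does not imply Datalog-rewritability [16]. In $\mathcal{ALCIQ}$, there is no PTime/coNP dichotomy and tractability is undecidable, unless PTime = NP [11].

Hernich, Lutz, Papacchini and Wolter [11] point out that tractability at this level is not compositional. The ontologies

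$$\{\mathsf{Hand}\sqsubseteq (=5\ \mathsf{hasFinger}\ \top)\}\qquad\text{and}\qquad\{\mathsf{Hand}\sqsubseteq\exists\mathsf{hasFinger}.\mathsf{Thumb}\}$$

are both tractable, but their union is coNP-hard. The second is Horn, so no tractable language that includes the Horn sentences can admit the first.

This suggests a question that, to our knowledge, has not been considered: *which ontologies stay tractable when arbitrary Horn sentences are added, and what are the maximal tractable languages that contain the Horn fragment?* The Horn fragment might itself be maximal, it might have one largest tractable extension, or its extensions might be as varied as individual ontologies.

We answer the question for each logic $\mathcal F$ among $\mathcal{ALC}$, $\mathcal{ALCI}$, $\mathcal{ALCIQ}$, uGF, uGF(=) and uGC₂(=). Let $\mathrm{Horn}(\mathcal F)$ be the set of $\mathcal F$-sentences that are equivalent to first-order Horn sentences.

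- Every $\mathcal F$-ontology stays Datalog$^{\neq}$-rewritable under all additions from $\mathrm{Horn}(\mathcal F)$, or becomes coNP-hard after adding one such sentence. The criterion that separates the two cases is decidable (Theorem 5).
- Unless PTime = NP, the tractable languages between $\mathrm{Horn}(\mathcal F)$ and $\mathcal F$ that are closed under renaming have exactly seven maximal members (Theorem 6). They are listed in Figure 1.

| Language | Preserved under powers by a Boolean algebra that | Tarski invariant |
|---|---|---|
| $\mathcal K_1$ | is atomless | $(0,0,1)$ |
| $\mathcal K_2$ | is infinite and atomic | $(0,\omega,0)$ |
| $\mathcal K_3$ | is a product of the previous two | $(0,\omega,1)$ |
| $\mathcal K_4$ | has an infinite atomic first derivative | $(1,\omega,0)$ |
| $\mathcal K_5$ | has an atomless first derivative | $(1,0,1)$ |
| $\mathcal K_6$ | has an atomless second derivative | $(2,0,1)$ |
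| $\mathcal K_7$ | has no trivial derivative | $\omega$ |

*Figure 1: The seven languages. They are pairwise incomparable already in $\mathcal{ALC}$.*

The set $\mathrm{Horn}(\mathcal F)$ is larger than the usual syntactic Horn description logics [13], and our hardness proof relies on this larger set. For $\mathcal{ALCHIQ}$ ontologies of depth one, which cover 385 of the 411 BioPortal ontologies surveyed in [11], standard Horn axioms suffice. There, unless PTime = NP, the sentences from $\mathcal K_1$ form the largest tractable language containing these axioms (Theorem 7). Uniqueness fails at depth two (Example 2).

The proofs rest on Boolean powers, a generalization of direct powers. If an ontology is preserved under the power by a Boolean algebra with no atom, or with at least two atoms, then its types carry an operation that makes arc consistency complete. If every algebra that preserves it has exactly one atom, then a Horn sentence can ask in which of three parts that atom lies, and this encodes 1-in-3-SAT. Iterating a power of the first kind converges to one of seven limits.

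Two calculations are placed in the appendix.

**Related Work.** We build on [11] and use two of its theorems, stated in Section 2. Horn-rewritability of single tractable ontologies is studied in [12]. To our knowledge, the case of our upper bound for ontologies preserved under direct products is covered by the journal version of [11], and we do not claim it as new.

The closest maximality results use other criteria. Mahr and Makowsky [17] characterize specification languages with initial models. Krötzsch, Rudolph and Schmitt [15] identify a maximal description logic expressible in Datalog, subject to design principles that include closure under union and renaming. Our classification has the form of Schaefer's theorem [20]. Results of the type "Horn or hard" for CSPs appear in [1].

Our model-theoretic tools are classical. They are the Feferman–Vaught method [8], the Keisler–Galvin theorem [4, 9], Boolean powers [2] and Tarski's classification of Boolean algebras [4]. Example 1 adapts the observation of Chang and Morel [5] that having an atom is preserved under products without being Horn. Olin [18] studied elementary types of free products of Boolean algebras. We compute the cases we need directly and claim no novelty for those computations. The link between set operations and arc consistency is from [6, 7].

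## 2 Preliminaries

An *instance* $\mathfrak D$ is a finite non-empty set of facts. An *interpretation* is a relational structure with non-empty domain. It is a model of $\mathfrak D$ if it contains $\mathfrak D$, with each constant denoting itself. An *ontology language* $\mathcal L$ is a set of first-order sentences, and an *$\mathcal L$-ontology* is a finite subset of $\mathcal L$. Thus $\mathcal L$-ontologies are closed under union. For a union of conjunctive queries (UCQ) $q$, we write $\mathcal O,\mathfrak D\models q(\bar a)$ if $q(\bar a)$ holds in all models of $\mathcal O$ and $\mathfrak D$.

**Definition 1.** An ontology $\mathcal O$ is *tractable* (*Datalog$^{\neq}$-rewritable*) if, for every UCQ $q$, the relation $\mathcal O,\mathfrak D\models q(\bar a)$ is decidable in time polynomial in $\mathfrak D$ (definable in Datalog with inequality). It is *coNP-hard* if this relation is coNP-hard for some $q$. A language is tractable or Datalog$^{\neq}$-rewritable if all its ontologies are. It is coNP-hard if one of them is.

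Datalog rules may refer to the active domain.

A *materialization* of $\mathcal O$ and $\mathfrak D$ is a model of both in which the answers over $\mathrm{dom}(\mathfrak D)$ to every UCQ are exactly the certain answers. We call $\mathcal O$ *materializable* if every instance consistent with $\mathcal O$ has a materialization. We use two results from [11].

- **(H1)** An ontology that is invariant under disjoint unions and not materializable is coNP-hard [11, Theorem 3].
- **(H2)** A materializable uGF(=) or uGC₂(=) ontology is Datalog$^{\neq}$-rewritable if it is so for all rooted acyclic queries (rAQs) [11, Theorem 4].

All we need to know about an rAQ is that it is equivalent to an open formula, as defined next, built with $\wedge$ and $\exists$ only.

### 2.1 Ontology Languages

A *host logic* $\mathcal F$ is one of $\mathcal{ALC}$, $\mathcal{ALCI}$, $\mathcal{ALCIQ}$, uGF, uGF(=) and uGC₂(=). Each has a class of *open formulas*.

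- In uGF, they are built from relational atoms by Boolean connectives and quantifications $\exists\bar y(\alpha\wedge\varphi)$. The guard $\alpha$ is a relational atom that contains $\bar y$, all free variables of $\varphi$, and at least one variable outside $\bar y$.
- In uGF(=), equalities are also allowed, but not as guards.
- In uGC₂(=), one takes the two-variable formulas of uGF(=) and adds $\exists^{\ge n}y(\alpha\wedge\varphi)$, where $\alpha$ is $R(x,y)$ or $R(y,x)$.
- In the description logics, the open formulas are the concepts.

An *$\mathcal F$-sentence* has the form $\forall x\,\psi(x)$ with $\psi$ open. Concept inclusions and the sentences $\forall\bar x(\alpha\to\varphi)$ of [11] can be put into this form, and so can whole ontologies. All these sentences are invariant under disjoint unions. If the host logic is a description logic or uGC₂(=), then all relations have arity at most two, including those in instances and queries.

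A *Horn sentence* consists of an arbitrary quantifier prefix followed by a conjunction of Horn clauses. We write $\mathrm{Horn}(\mathcal F)$ for the set of $\mathcal F$-sentences equivalent to a Horn sentence. A language is *closed under renaming* if it is closed under injective, arity-preserving replacement of relation symbols.

When working with an ontology, we fix a finite signature and a bound $N\ge1$ on the numbers in counting quantifiers. For fixed free variables, there are then finitely many open formulas of quantifier depth at most $\ell$, up to equivalence. The *$\ell$-type* of a tuple is the set of those that it satisfies, and we identify it with its conjunction. Satisfiability is decidable in all host logics [10, 19], so we can compute which types of elements occur in models of an ontology.

### 2.2 Boolean Powers

A *space* is a non-empty Stone space, and $\mathrm{Clop}(X)$ is the Boolean algebra of clopen subsets of $X$. Every non-trivial Boolean algebra has this form, and its atoms are the isolated points. We write $X\equiv Y$ if $\mathrm{Clop}(X)$ and $\mathrm{Clop}(Y)$ are elementarily equivalent, and $X+Y$ for the disjoint sum. *Partitions* are finite, consist of clopen sets, and may have empty parts.

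The *(bounded) Boolean power* $\mathfrak A[X]$ has as its elements the locally constant functions $X\to\mathrm{dom}(\mathfrak A)$. An atom $R(\bar f)$ holds in it iff $R(\bar f(p))$ holds in $\mathfrak A$ for all $p\in X$. We put

$$[\![\varphi(\bar f)]\!]=\{p\in X\mid\mathfrak A\models\varphi(\bar f(p))\},$$

which is clopen. Two facts follow directly from the definition.

- **(P1)** $\mathfrak A[X][Y]\cong\mathfrak A[X\times Y]$ and $\mathfrak A[X+Y]\cong\mathfrak A[X]\times\mathfrak A[Y]$.
- **(P2)** If $\mathfrak A$ is the disjoint union of $\mathfrak A_1,\dots,\mathfrak A_n$, then $\prod_i\mathfrak A_i[X_i]$ is a union of connected components of $\mathfrak A[X_1+\dots+X_n]$. Its tuples therefore have the same types in both interpretations.

## 3 Preservation under Boolean Powers

We associate with each ontology a class of spaces. This class will determine how the ontology behaves when Horn sentences are added.

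**Definition 2.** $\mathrm{Pres}(\mathcal O)$ is the class of spaces $X$ such that $\mathfrak A\models\mathcal O$ implies $\mathfrak A[X]\models\mathcal O$. We say that these spaces *preserve* $\mathcal O$.

We need a Feferman–Vaught translation that stays inside the host logic. The *type partition* of a tuple $\bar f$ in $\mathfrak A[X]$ is $([\![t(\bar f)]\!])_t$, where $t$ ranges over the $\ell$-types.

**Lemma 1.** *For every open formula $\varphi(\bar x)$ of depth at most $\ell$, one can compute a formula $\varphi^*$ in the language of Boolean algebras such that, for all $\mathfrak A$, $X$ and $\bar f$,*

$$\mathfrak A[X]\models\varphi(\bar f)\quad\text{iff}\quad\mathrm{Clop}(X)\models\varphi^*\big(([\![t(\bar f)]\!])_t\big).$$

*Proof.* If $\theta$ is open of depth at most $\ell$, then $[\![\theta]\!]$ is a union of parts of the type partition, so we may use it as a term. We proceed by induction on $\varphi$. An atom $\alpha$, including an equality, is translated as $[\![\alpha]\!]=1$. The translation commutes with Boolean connectives.

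Let $\varphi=\exists\bar y(\alpha\wedge\chi)$. Let $s$ range over the $(\ell-1)$-types in the variables of $\alpha$, or in $y$ alone for description logics. Then $\varphi^*$ says that some partition $(w_s)_s$ satisfies $\chi^*$ and has $w_s\subseteq[\![\exists\bar y(\alpha\wedge s)]\!]$ for all $s$. A witness for $\varphi$ in $\mathfrak A[X]$ yields such a partition. Conversely, refine such a partition until $\bar f$ is constant on each part, and choose a witness of the prescribed type on each part.

Let $\varphi=\exists^{\ge n}y(\alpha\wedge\chi)$. A *pattern* $\pi$ consists of an equivalence relation $\sim$ on $\{1,\dots,n\}$ and $(\ell-1)$-types $s_1,\dots,s_n$ such that $i\sim j$ implies $s_i=s_j$. Let $m_s$ be the number of classes of type $s$, and put

$$\theta_\pi=\bigwedge_{m_s>0}\exists^{\ge m_s}y(\alpha\wedge s).$$

This formula states that there are $y_1,\dots,y_n$ satisfying $\alpha$ that have the types and the equalities given by $\pi$. Now $\varphi^*$ says that there is a partition $(w_\pi)_\pi$ such that

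- $w_\pi\subseteq[\![\theta_\pi]\!]$ for all $\pi$;
- for all $i\ne j$, some $w_\pi$ with $i\not\sim j$ is non-empty;
- for each $j$, the partition obtained by merging the $w_\pi$ with equal $s_j$ satisfies $\chi^*$.

As before, such partitions correspond to $n$ witnesses in $\mathfrak A[X]$. The second condition makes the witnesses distinct. ∎

In particular, the type of $\bar f$ depends only on the theory of $\mathrm{Clop}(X)$ expanded by the type partition. It does not otherwise depend on $\mathfrak A$.

**Lemma 2.** *Let $\mathcal O$ be equivalent to $\forall x\,\psi(x)$, with $\psi$ open of depth at most $\ell$.*

1. *One can compute a sentence $\Phi_{\mathcal O}$ such that $X\in\mathrm{Pres}(\mathcal O)$ iff $\mathrm{Clop}(X)\models\Phi_{\mathcal O}$.*
2. *Suppose $\mathfrak G\models\mathcal O$ realizes every $\ell$-type of an element that is realized in some model of $\mathcal O$. Then $X\in\mathrm{Pres}(\mathcal O)$ iff $\mathfrak G[X]\models\mathcal O$.*
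3. *$\mathcal O$ is equivalent to a Horn sentence iff all spaces preserve $\mathcal O$.*

*Proof.* Let $\Phi_{\mathcal O}$ say that $\psi^*$ holds for every partition whose non-empty parts are indexed by types realized in models of $\mathcal O$. Every element of a power of a model has such a type partition, and every such partition of $X$ arises from an element of $\mathfrak G[X]$. This proves Points 1 and 2.

Horn sentences are preserved by all spaces, as one sees by applying Skolem functions pointwise. Conversely, suppose $\Phi_{\mathcal O}$ holds in all non-trivial Boolean algebras. The proof of Lemma 1 also applies to a reduced power $\mathfrak A^I/\mathcal U$, with $2^I/\mathcal U$ in place of $\mathrm{Clop}(X)$: lift partitions to $I$ and choose witnesses coordinatewise. Hence $\mathcal O$ is preserved under reduced powers.

A reduced product of models is a union of components of a reduced power of their disjoint union. So $\mathcal O$ is preserved under reduced products. By the Keisler–Galvin theorem [4, 9], it is equivalent to a Horn sentence. ∎

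The next example shows that a concept can detect isolated points. It is also used in the hardness proof.

**Example 1.** Let $\mathfrak M$ consist of the atoms

$$R(v_0,d),\ R(v_1,d),\ R(v_1,e),\quad S(d,d),\ S(e,e_1),\ S(e,e_2),$$
$$P(d),\ B_1(d),\ B_2(d),\ B_1(e_1),\ B_2(e_2),$$

and let $\mathsf{At}=\exists R.(\neg P\sqcap\forall S.(B_1\sqcup B_2))$. Suppose $f\in\mathfrak M[X]$ takes values in $\{v_0,v_1\}$.

The $R$-successors $g$ of $f$ correspond to the clopen sets $K=g^{-1}(e)\subseteq f^{-1}(v_1)$, and $g$ satisfies $\neg P$ iff $K\neq\emptyset$. The $S$-successors of $g$ correspond to partitions of $K$ into two parts. Such a successor satisfies $B_1\sqcup B_2$ iff one part is empty. Hence *$f$ satisfies $\mathsf{At}$ iff $f^{-1}(v_1)$ contains an isolated point.*

**Example 2.** Consider the inclusions

$$\varphi_1:\quad\exists S.\neg B_1\sqcap\exists S.\neg B_2\sqsubseteq M\sqcup\exists S.(\neg B_1\sqcap\neg B_2),$$
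$$\varphi_2:\quad A\sqsubseteq\exists R.(\exists S.\top\sqcap\forall S.(B_1\sqcap B_2))\sqcap\mathsf{At}.$$

Every space without isolated points preserves $\varphi_1$. Indeed, two successors that violate $B_1$ and $B_2$, respectively, do so on some disjoint non-empty clopen sets, and they can be patched together. Every space with an isolated point preserves $\varphi_2$. To satisfy $\mathsf{At}$, use a witness for the second conjunct at that point and witnesses for the first conjunct elsewhere.

However, only the one-point space preserves $\{\varphi_1,\varphi_2\}$. Add $A(v_1)$ and $M(e)$ to $\mathfrak M$, which gives a model of both. If $X$ has no isolated point, the constant function $v_1$ violates $\varphi_2$. If $X$ has an isolated point $p$ and some other point, then the function with value $e$ at $p$ and value $d$ elsewhere violates $\varphi_1$.

By Theorem 5 below, each inclusion is tractable together with any Horn ontology, while their union is coNP-hard together with some Horn sentence.

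## 4 Seven Spaces

We show that seven spaces suffice to detect whether an ontology is preserved by a space that does not have exactly one isolated point.

We first recall Tarski's invariants in topological form. For a possibly empty Stone space $X$, let

- $U(X)$ be the set of isolated points and $C(X)$ its closure;
- $V(X)=X\setminus C(X)$ and $W(X)$ its closure;
- $X'=C(X)\cap W(X)$, the *derivative* of $X$.

Put $X^{(0)}=X$ and $X^{(n+1)}=(X^{(n)})'$. Write $U_n(X)$ for $U(X^{(n)})$, and likewise for $C_n$, $V_n$ and $W_n$. All these operations commute with restriction to clopen subspaces.

If no $X^{(n)}$ is empty, the *invariant* of $X$ is $\omega$. Otherwise it is $(n,a,w)$, where $n$ is maximal with $X^{(n)}\ne\emptyset$, $a=\min(|U_n(X)|,\omega)$, and $w\in\{0,1\}$ records whether $W_n(X)\neq\emptyset$.

**Theorem 1 (Tarski; see [4, Section 5.5]).** *Two spaces satisfy $X\equiv Y$ iff they have the same invariant. The invariant $\omega$ and all $(n,a,w)$ with $(a,w)\ne(0,0)$ occur. Each of the conditions $X^{(n)}\neq\emptyset$, $|U_n(X)|\ge m$ and $W_n(X)\neq\emptyset$ is expressed by a sentence about $\mathrm{Clop}(X)$. The theory of each Boolean algebra is decidable.*

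Fix spaces $E_1,\dots,E_7$ with the invariants listed in Figure 1. The space $E_1$ has no isolated points, and the others have infinitely many. The following lemma is proved in Appendix A.

**Lemma 3.** *Let $Z=X\times Y$. Write $U_n,C_n,W_n$ for the sets associated with $X$, and $\hat U_n,\hat C_n,\hat W_n$ for those associated with $Y$.*

1. *$U_0(Z)=U_0\times\hat U_0$ and $W_0(Z)=(W_0\times Y)\cup(X\times\hat W_0)$.*
2. *$U_1(Z)=(U_1\times\hat U_0)\cup(U_0\times\hat U_1)$ and $W_1(Z)=(W_1\times\hat C_0)\cup(C_0\times\hat W_1)$.*
3. *$U_2(Z)=(U_2\times\hat U_0)\cup(U_0\times\hat U_2)$ and $Z^{(2)}\supseteq C_1\times\hat W_1$.*
4. *If $Y^{(2)}$ is a single point, $k\ge1$ and $X^{(k)}\neq\emptyset$, then $Z^{(k+2)}\ne\emptyset$.*

**Theorem 2.** *Let $\mathcal O$ be an ontology in a host logic. If $\mathrm{Pres}(\mathcal O)$ contains a space whose number of isolated points is not one, then it contains one of $E_1,\dots,E_7$.*

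*Proof.* Let $Z$ be such a space. If it has no isolated points, then $Z\equiv E_1$ and Lemma 2 applies. So assume it has at least two. By (P1), all Cartesian powers $Z^m$ preserve $\mathcal O$. We determine the limit of their invariants.

If $U_2(Z)\ne\emptyset$, then $Z$ has a clopen subspace $Y$ such that $Y^{(2)}$ is a single point. By Lemma 3(4) and induction, $(Y^m)^{(2m)}\neq\emptyset$. Hence $(Z^m)^{(2m)}\ne\emptyset$, and the limit is $E_7$.

Otherwise, Lemma 3(3) gives $U_2(Z^m)=\emptyset$ for all $m$. For $m\ge2$, Points 1 to 3 of the lemma yield the following table.

| $U_1(Z)$ | $W_1(Z)$ | Invariant of $Z^m$ | Limit |
|---|---|---|---|
| empty | empty | $(0,a,w)$, with $a\ge2^m$ and $w$ as for $Z$ | $E_2$ or $E_3$ |
| non-empty | empty | $(1,a,0)$, with $a\ge2^{m-1}$ | $E_4$ |
| empty | non-empty | $(1,0,1)$ | $E_5$ |
| non-empty | non-empty | $(2,0,1)$ | $E_6$ |

Let $E$ be the limit. Over the axioms of Boolean algebras, its theory is axiomatized by conditions from Theorem 1 and their negations. Each of these axioms holds for $Z^m$ when $m$ is large. By compactness, so does every sentence true for $E$. Since $\neg\Phi_{\mathcal O}$ holds for no $Z^m$, we obtain $E\in\mathrm{Pres}(\mathcal O)$. ∎

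We also need two absorption properties.

**Lemma 4.** *Let $E\in\{E_1,\dots,E_7\}$. Then $E+E\equiv E$. Moreover, $Y+(E\times Z)\equiv E$ for every partition $E=Y+Z$.*

*Proof.* The first claim can be read off the invariants. The second is clear for $E_1$, as no isolated points arise.

For the other spaces, $E\times E\equiv E$. For $E_2,\dots,E_6$, this follows from Lemma 3 as in the table above. For $E_7$, it holds because $E\times E$ contains a clopen copy of $E$. Since $E$ has an isolated point, there are clopen embeddings

$$E=Y+Z\ \hookrightarrow\ Y+(E\times Z)\ \hookrightarrow\ E\times E.$$

The outer spaces have the same invariant. Derivatives commute with clopen restriction, so the middle space has that invariant too. ∎

## 5 Datalog-Rewritability

We show that preservation by one of the seven spaces implies Datalog$^{\neq}$-rewritability. It suffices to treat uGF(=) and uGC₂(=), which contain the other host logics.

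Let $\mathcal O$ be equivalent to $\forall x\,\psi(x)$, where $\psi$ has depth at most $\ell$ and $\ell\ge1$. Let $\mathfrak D$ be an instance over the signature of $\mathcal O$. A *guarded tuple* of $\mathfrak D$ is a non-empty tuple of distinct constants that occur together in a fact. A *labelling* assigns an $\ell$-type to each guarded tuple. Every model of $\mathcal O$ and $\mathfrak D$ induces a labelling, and $\Lambda(\mathfrak D)$ denotes the set of labellings so induced. A *patch* of $\mathfrak D$ is a non-empty subset with at most $N$ facts.

The next lemma is a standard gluing argument, given in Appendix B.

**Lemma 5.** *$\mathfrak D$ is consistent with $\mathcal O$ iff it has a labelling whose restriction to each patch $\mathfrak P$ belongs to $\Lambda(\mathfrak P)$.*

**Theorem 3.** *An ontology in a host logic that is preserved by one of $E_1,\dots,E_7$ is Datalog$^{\neq}$-rewritable.*

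*Proof.* Let $E$ be that space and $\mathcal O$ the ontology. By Lemmas 2 and 4, every finite sum of copies of $E$ preserves $\mathcal O$. By (P2),

$$\mathfrak A_1,\dots,\mathfrak A_n\models\mathcal O\quad\text{implies}\quad\mathfrak A_1[E]\times\dots\times\mathfrak A_n[E]\models\mathcal O.\tag{1}$$

If the $\mathfrak A_i$ are models of an instance, then so is this product, with constants embedded diagonally. The product maps homomorphically to each $\mathfrak A_i$, fixing the constants. So any finitely many non-certain answers can be refuted in one model. By compactness, $\mathcal O$ is materializable.

*An operation on sets of types.* Take tuples $\bar a_i$ in $\mathfrak A_i$ of equal length, and let $\Theta$ be the set of their $\ell$-types. Viewed as constant functions, they form a tuple of the product in (1). In its type partition, the part indexed by $t$ is empty if $t\notin\Theta$. Otherwise it is a sum of copies of $E$, and hence equivalent to $E$.

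Finite direct products preserve elementary equivalence, so the theories of the parts determine the theory of the partitioned algebra. By Lemma 1, the type of the tuple therefore depends only on $\Theta$. We denote it by $\mu(\Theta)$.

*Consistency.* We use a program with a relation $P_\Theta$ for each set $\Theta$ of types of guarded tuples of a given length. It has three kinds of rules.

- For each guarded tuple $\bar b$, derive $P_\Theta(\bar b)$, where $\Theta$ is the set of all types.
- From $P_\Theta(\bar b)$ and $P_{\Theta'}(\bar b)$, derive $P_{\Theta\cap\Theta'}(\bar b)$.
- Let $\mathfrak P$ be a patch with guarded tuples $\bar b_1,\dots,\bar b_r$. From $P_{\Theta_1}(\bar b_1),\dots,P_{\Theta_r}(\bar b_r)$, derive $P_\Theta(\bar b_j)$, where
$$\Theta=\{\lambda(\bar b_j)\mid\lambda\in\Lambda(\mathfrak P),\ \lambda(\bar b_i)\in\Theta_i\text{ for all }i\}.$$

There are finitely many patches up to isomorphism, and each can be matched by a rule body with inequalities. So this is a Datalog$^{\neq}$ program.

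If $\mathcal O$ and $\mathfrak D$ have a model, then the type of $\bar b$ in that model belongs to every set derived for $\bar b$. Hence $P_\emptyset$ is never derived.

Conversely, suppose $P_\emptyset$ is never derived, and let $\Theta(\bar b)$ be the least set derived for $\bar b$. Given a patch $\mathfrak P$, list all $\lambda\in\Lambda(\mathfrak P)$ such that $\lambda(\bar b)\in\Theta(\bar b)$ for all guarded tuples $\bar b$ of $\mathfrak P$. By the third rule, their values at $\bar b$ form exactly the set $\Theta(\bar b)$. Choose a model inducing each of them and form the product (1). It is a model of $\mathcal O$ and $\mathfrak P$ that induces $\bar b\mapsto\mu(\Theta(\bar b))$. This labelling does not depend on $\mathfrak P$, so $\mathfrak D$ is consistent by Lemma 5.

*Queries.* Given an rAQ $q(\bar x)$, take a fresh relation $Q$ and put

$$\mathcal O_q=\mathcal O\cup\{\forall\bar x(Q(\bar x)\to\neg q(\bar x))\}.$$

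The new sentence is Horn, so $E$ preserves $\mathcal O_q$. Facts over relations that occur in neither $\mathcal O$ nor $q$ can be ignored, by invariance under disjoint unions. Then $\mathcal O,\mathfrak D\models q(\bar a)$ iff $\mathfrak D\cup\{Q(\bar a)\}$ is inconsistent with $\mathcal O_q$. We obtain a rewriting of $q$ from the program for $\mathcal O_q$ by carrying $\bar a$ as additional arguments of every derived relation. Finally, (H2) extends rewritability to all UCQs. ∎

## 6 coNP-Hardness

We now treat the ontologies to which Theorem 2 does not apply.

**Theorem 4.** *Let $\mathcal O$ be an ontology in a host logic $\mathcal F$. Suppose every space in $\mathrm{Pres}(\mathcal O)$ has exactly one isolated point. Then $\mathcal O\cup\{\eta\}$ is coNP-hard for some $\eta\in\mathrm{Horn}(\mathcal F)$.*

*Proof.* Write $\mathcal O$ as $\forall x\,\psi(x)$, with $\psi$ of depth $\ell$. It is satisfiable, since otherwise all spaces would preserve it. By taking a disjoint union, we obtain an infinite model $\mathfrak G$ as in Lemma 2(2).

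Choose pairwise disjoint infinite sets $I_1,I_2,I_3,J_0,J_1$ in $\mathfrak G$, and four further elements $d,e,e_1,e_2$. Expand $\mathfrak G$ by the following fresh relations:

- $\mathsf{Cl}=I_1\cup I_2\cup I_3$ and $\mathsf{All}=\mathsf{Cl}\times\mathrm{dom}(\mathfrak G)$;
- $\mathsf{Var}_j=(I_j\times J_1)\cup((\mathsf{Cl}\setminus I_j)\times J_0)$ for $j=1,2,3$;
- $R,S,P,B_1,B_2$ as in Example 1, with every element of $J_i$ playing the role of $v_i$.

Let $k=\max(\ell+1,3)$. Let $\Theta$ be the set of $k$-types over the expanded signature that are realized by an element of $\mathsf{Cl}$ in some power $\mathfrak G[X]$. Put

$$\eta=\forall x\Big(\mathsf{Cl}(x)\to\bigvee_{t\in\Theta}t(x)\Big).$$

Taking the one-point space for $X$ shows that $\mathfrak G\models\eta$.

*The sentence $\eta$ is Horn.* Let $\mathfrak A\models\eta$, and let $f\in\mathfrak A[Y]$ satisfy $\mathsf{Cl}$. Let $a_1,\dots,a_n$ be the values of $f$, and put $Y_i=f^{-1}(a_i)$. Each $a_i$ has the $k$-type of an element $g_i$ of $\mathsf{Cl}$ in some $\mathfrak G[X_i]$. The constant functions $g_i$ form an element $g$ of

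$$\prod_i\mathfrak G[X_i][Y_i]\ \cong\ \mathfrak G\Big[\sum_iX_i\times Y_i\Big].$$

This element satisfies $\mathsf{Cl}$, so its type is in $\Theta$. As a function on $Y$, it has the same type partition as $f$. By Lemma 1 and (P2), $f$ and $g$ have the same $k$-type. Thus all spaces preserve $\eta$, and Lemma 2(3) applies.

*The reduction.* We reduce positive 1-in-3-SAT, which is NP-complete [20], to consistency with $\mathcal O\cup\{\eta\}$. For each clause $c=(x_1,x_2,x_3)$, the instance $\mathfrak D$ contains $\mathsf{Cl}(c)$ and $\mathsf{Var}_j(c,x_j)$ for $j=1,2,3$.

Suppose there is a solution. Map the variables with value $i$ injectively into $J_i$. Map the clauses whose $j$-th variable is true injectively into $I_j$. This is an injective homomorphism from $\mathfrak D$ to $\mathfrak G$, so $\mathfrak D$ is consistent.

Conversely, let $\mathfrak B$ be a model of $\mathcal O$, $\eta$ and $\mathfrak D$, and let $c$ be a clause. Then $c$ has the $k$-type of an element $f$ of $\mathsf{Cl}$ in some $\mathfrak G[X]$. The formula $\forall y(\mathsf{All}(x,y)\to\psi(y))$ holds at $c$, and therefore at $f$. Every element of $\mathfrak G[X]$ is an $\mathsf{All}$-successor of $f$, so $\mathfrak G[X]\models\mathcal O$. By Lemma 2(2), $X$ preserves $\mathcal O$. It therefore has a unique isolated point $p$.

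Let $j$ be the index with $f(p)\in I_j$. Every $\mathsf{Var}_i$-successor $g$ of $f$ takes values in $J_0\cup J_1$ and satisfies $g^{-1}(J_1)=f^{-1}(I_i)$. As in Example 1, $g$ satisfies $\mathsf{At}$ iff $i=j$. Hence $f$ satisfies $\forall\mathsf{Var}_j.\mathsf{At}$, and it satisfies $\forall\mathsf{Var}_i.\neg\mathsf{At}$ for $i\neq j$. These concepts have depth three, so $c$ satisfies them too. The variables that satisfy $\mathsf{At}$ in $\mathfrak B$ thus form a solution.

For a fresh relation $Q$, the query $\exists x\,Q(x)$ is certain on $\mathfrak D$ iff $\mathfrak D$ is inconsistent. Evaluating it is therefore coNP-hard. ∎

## 7 Dichotomies

We first combine the previous sections for a single ontology.

**Theorem 5.** *Let $\mathcal O$ be an ontology in a host logic $\mathcal F$.*

1. *If one of $E_1,\dots,E_7$ preserves $\mathcal O$, then $\mathcal O\cup\mathcal H$ is Datalog$^{\neq}$-rewritable for every $\mathrm{Horn}(\mathcal F)$-ontology $\mathcal H$.*
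2. *Otherwise, $\mathcal O\cup\{\eta\}$ is coNP-hard for some $\eta\in\mathrm{Horn}(\mathcal F)$.*

*It is decidable which of the $E_i$ preserve $\mathcal O$.*

*Proof.* If $E_i$ preserves $\mathcal O$, then it preserves $\mathcal O\cup\mathcal H$ by Lemma 2(3), and Theorem 3 applies. Point 2 follows from Theorems 2 and 4. For decidability, test whether $\Phi_{\mathcal O}$ belongs to the theory of $\mathrm{Clop}(E_i)$, which is decidable by Theorem 1. ∎

Let $\mathcal K_i$ be the set of $\mathcal F$-sentences preserved by $E_i$. Before passing to languages, we show that none of these seven sets is redundant.

**Lemma 6.** *For each $i$, some $\mathcal{ALC}$ inclusion is preserved by $E_i$ and by no $E_j$ with $j\ne i$.*

*Proof.* Write $E=E_i$, and let $\mathbf 1$ be the one-point space. The spaces $\mathbf 1,E_1,\dots,E_7$ are pairwise inequivalent. So there is a sentence

$$\Phi=Q_1z_1\cdots Q_kz_k\,\chi$$

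that holds for $\mathbf 1$ and $E$ and fails for all other $E_j$. We may assume that $\chi$ is a Boolean combination of equations $\tau=1$.

Let $\mathfrak T$ be the tree $\{0,1\}^{\le k}$, with $R$-edges from each node to its children. Label the root with $\mathsf{Root}$. Label a leaf $w$ with $A_\tau$ iff $\tau(w)=1$ in the two-element algebra. Let $C$ be the concept $Q_1R.\cdots Q_kR.\chi'$, where $\chi'$ is $\chi$ with each equation $\tau=1$ replaced by $A_\tau$.

In $\mathfrak T[X]$, each $R$-step on a path from the constant root function amounts to choosing a clopen subset of $X$. Hence the root of $\mathfrak T[X]$ satisfies $C$ iff $\mathrm{Clop}(X)\models\Phi$.

Let $t_X$ be the $k$-type of this root in $\mathcal{ALC}$. By Lemma 1, it depends only on the theory of $\mathrm{Clop}(X)$. Consider

$$\varphi:\quad\mathsf{Root}\sqsubseteq t_{\mathbf 1}\sqcup t_E.$$

We have $\mathfrak T\models\varphi$. Both types entail $C$, so $\mathfrak T[E_j]\not\models\varphi$ for $j\neq i$.

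It remains to show that $E$ preserves $\varphi$. Let $\mathfrak A\models\varphi$, and let $f\in\mathfrak A[E]$ satisfy $\mathsf{Root}$. Partition $E=Y+Z$ so that the values of $f$ have type $t_{\mathbf 1}$ on $Y$ and type $t_E$ on $Z$. By Lemma 1 and (P2), $f$ has the type of the root of

$$\mathfrak T[Y]\times\mathfrak T[E][Z]\ \cong\ \mathfrak T[Y+(E\times Z)],$$

where a factor with an empty exponent is omitted. By Lemma 4, this type is $t_E$. ∎

We can now classify the languages.

**Theorem 6.** *Let $\mathcal F$ be a host logic, and consider languages $\mathcal L$ with $\mathrm{Horn}(\mathcal F)\subseteq\mathcal L\subseteq\mathcal F$.*

1. *Every such $\mathcal L$ is Datalog$^{\neq}$-rewritable or coNP-hard.*
2. *If $\mathcal L\subseteq\mathcal K_i$ for some $i$, then $\mathcal L$ is Datalog$^{\neq}$-rewritable. If $\mathcal L$ is closed under renaming and contained in no $\mathcal K_i$, then it is coNP-hard.*
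3. *Unless PTime = NP, there are exactly seven maximal languages among those $\mathcal L$ that are tractable and closed under renaming, namely $\mathcal K_1,\dots,\mathcal K_7$.*

*Proof.* For Point 1, apply Theorem 5 to each $\mathcal L$-ontology $\mathcal O$, noting that $\mathcal O\cup\{\eta\}$ is again an $\mathcal L$-ontology.

The first claim of Point 2 is Theorem 3. For the second, choose $\varphi_i\in\mathcal L\setminus\mathcal K_i$ for each $i$. By closure under renaming, we may assume that their signatures are pairwise disjoint. By Lemma 2(2), each $\varphi_i$ has a countably infinite model $\mathfrak G_i$ with $\mathfrak G_i[E_i]\not\models\varphi_i$. Place these seven models on a common domain. The result is a model of $\{\varphi_1,\dots,\varphi_7\}$ which shows that no $E_i$ preserves this ontology. Now apply Theorem 5.

Each $\mathcal K_i$ contains $\mathrm{Horn}(\mathcal F)$ and is closed under renaming. By Lemma 6, the seven languages are pairwise incomparable. Point 3 thus follows from Point 2. ∎

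## 8 Ontologies of Depth One

The sentence $\eta$ in Theorem 4 need not belong to a syntactic Horn description logic. We show that standard axioms suffice for $\mathcal{ALCHIQ}$ ontologies of depth one. Such ontologies consist of role inclusions and of concept inclusions without nested quantifiers.

A *simple Horn inclusion* is an $\mathcal{ELI}$ inclusion of depth at most one, or an inclusion $A\sqsubseteq(\le1\ R\ C)$ with $C$ a conjunction of concept names.

**Theorem 7.** *Let $\mathcal O$ be an $\mathcal{ALCHIQ}$ ontology of depth one that is not preserved by $E_1$. Then $\mathcal O\cup\mathcal H$ is coNP-hard for some finite set $\mathcal H$ of simple Horn inclusions.*

*Consequently, unless PTime = NP, there is a largest tractable language of depth-one $\mathcal{ALCHIQ}$ axioms that contains the simple Horn inclusions. It consists of the axioms preserved by $E_1$.*

*Proof.* Role inclusions are Horn. So there are a model $\mathfrak A$ of $\mathcal O$ and an element $f\in\mathfrak A[E_1]$ that violates a concept inclusion of $\mathcal O$. Let $a_1,\dots,a_n$ be the values of $f$. Write all number restrictions in terms of $(\ge m\ R\ C)$ with $m\le N$.

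Let $\mathrm{lab}(b)$ be the set of concept names of $\mathcal O$ that an element $b$ satisfies. We identify sets of concept names with their conjunctions. For a possibly inverse role $R$ and a set $M$ of concept names of $\mathcal O$, let $S_i(R,M)$ be the set of $R$-successors $b$ of $a_i$ with $M\subseteq\mathrm{lab}(b)$.

Call $(R,M)$ *feasible* if all $S_i(R,M)$ are non-empty. In that case, let $M^R$ be the intersection of the labels of all their elements. A feasible pair is *closed* if $M^R=M$. A closed pair is *unique* if all $S_i(R,M)$ are singletons.

We count the $R$-successors of $f$ with label exactly $M$. If there is one, its values show that $(R,M)$ is closed. If $(R,M)$ is unique, there is exactly one. If it is closed but not unique, there are infinitely many. To see this, choose finite non-empty subsets of the $S_i(R,M)$ whose labels intersect in $M$ and which are not all singletons. Since $f^{-1}(a_i)$ has no isolated points, the chosen elements can be distributed over these sets in infinitely many ways.

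For each closed pair, choose distinct successors $g_{R,M,j}$ of $f$ with label $M$. Here $j=1$ if the pair is unique, and $1\le j\le N$ otherwise. Using fresh concept names $\mathsf{Root}$ and $T_{R,M,j}$, let $\mathcal H$ contain

1. $\mathsf{Root}\sqsubseteq\mathrm{lab}(f)$;
2. $\exists R^-.\mathsf{Root}\sqcap M\sqsubseteq M^R$ for feasible $(R,M)$;
3. $\mathsf{Root}\sqsubseteq(\le1\ R\ M)$ for unique $(R,M)$;
4. $\mathsf{Root}\sqsubseteq\exists R.(T_{R,M,j}\sqcap M)$ for all chosen successors.

For $p\in E_1$, expand $\mathfrak A$ by $\mathsf{Root}=\{f(p)\}$ and $T_{R,M,j}=\{g_{R,M,j}(p)\}$, and rename $f(p)$ to $a$. This gives a model of $\mathcal O\cup\mathcal H$ and $\mathfrak D=\{\mathsf{Root}(a)\}$. Each of the following queries fails at $a$ in one of these models, where $B$ ranges over the concept names of $\mathcal O$:

- (a) $B$, for $B\notin\mathrm{lab}(f)$;
- (b) $\exists R.M$, for infeasible $(R,M)$;
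- (c) $\exists R.(T_{R,M,j}\sqcap B)$, for $B\notin M$;
- (d) $\exists R.(T_{R,M,j}\sqcap T_{R,M,j'})$, for $j\ne j'$.

A materialization of $\mathcal O\cup\mathcal H$ and $\mathfrak D$ would refute all of them. In it, $\mathrm{lab}(a)=\mathrm{lab}(f)$ by 1 and (a). By 2 and (b), the pair $(R,\mathrm{lab}(b))$ is closed for every $R$-successor $b$ of $a$. By 3, 4, (c) and (d), the number of $R$-successors with label $M$ is one for unique pairs and at least $N$ for the other closed pairs.

So $a$ and $f$ satisfy the same concepts from $\mathcal O$, and $a$ violates $\mathcal O$. This is a contradiction. Hence $\mathcal O\cup\mathcal H$ is not materializable, and it is coNP-hard by (H1).

The second claim follows by applying the first to single axioms and using Theorem 3 with the host logic uGC₂(=). ∎

The five-finger ontology from the introduction is an instance of this theorem: in a power by $E_1$, a hand has infinitely many fingers.

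## 9 Conclusion

For the six host logics, requiring tractability in the presence of all Horn sentences removes the complications found for individual ontologies. There are no intermediate cases, the tractable side is Datalog$^{\neq}$-rewritable, and the criterion is decidable. Compositionality nevertheless does not single out one language. Unless PTime = NP, there are seven maximal ones that are closed under renaming.

Three questions remain open.

- Beyond depth one, we have not classified the languages that are only required to contain a syntactic Horn description logic or the guarded tuple-generating dependencies. Further maximal languages may appear there.
- Our decision procedure enumerates types of unbounded depth and is not elementary. We do not know the exact complexity of the problem.
- It would be useful to have natural grammars for the $\mathcal K_i$, in particular for $\mathcal K_1$.

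## Appendix A: Proofs for Section 4

*Proof of Lemma 3.* We use the following consequences of the definitions.

- $X^{(n)}=C_n\cup W_n$ and $X^{(n+1)}=C_n\cap W_n$.
- $U_n$ is dense in $C_n$ and disjoint from $W_n$. Likewise, $V_n$ is dense in $W_n$ and disjoint from $C_n$.
- The isolated points of $C_n$ are those in $U_n$, and $W_n$ has no isolated points.
- A point is isolated in a finite union of closed rectangles iff both of its coordinates are isolated in each rectangle that contains it.

*Points 1 to 3.* Clearly $U_0(Z)=U_0\times\hat U_0$, with closure $C_0\times\hat C_0$. The complement of this closure is $(V_0\times Y)\cup(X\times\hat V_0)$. This gives Point 1 and

$$Z'=(X'\times\hat C_0)\cup(C_0\times Y').$$

The isolated points of $Z'$ are as stated in Point 2, and their closure is

$$C_1(Z)=(C_1\times\hat C_0)\cup(C_0\times\hat C_1).$$

The set $Z'\setminus C_1(Z)$ contains $(V_1\times\hat U_0)\cup(U_0\times\hat V_1)$ and is contained in $(V_1\times\hat C_0)\cup(C_0\times\hat V_1)$. Taking closures gives the stated $W_1(Z)$. Intersecting it with $C_1(Z)$ yields

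$$Z^{(2)}=(X^{(2)}\times\hat C_0)\cup(W_1\times\hat C_1)\cup(C_1\times\hat W_1)\cup(C_0\times Y^{(2)}).\tag{2}$$

The two middle rectangles have no isolated points, and Point 3 follows.

*Point 4.* Let $Y^{(2)}=\{y\}$. We show by induction on $n\ge2$ that

$$Z^{(n)}=(X^{(n)}\times\hat C_0)\cup(A_n\times\hat C_1)\cup(C_{n-1}\times\hat W_1)\cup(T_n\times\{y\}).\tag{3}$$

Here $A_n=W_{n-1}$ for even $n$ and $A_n=C_{n-1}$ for odd $n$. Further, $T_2=C_0$ and $T_n=X^{(n-2)}$ for $n>2$. The case $n=2$ is (2).

Assume (3) for $n$. Below, a term with a condition as subscript is present only when that condition holds. The isolated points of $Z^{(n)}$ form the set

$$(U_n\times\hat U_0)\cup(U_{n-1}\times\hat U_1)_{n\text{ odd}}\cup(U_{n-2}\times\{y\}),$$

since each of these points lies in just one of the four rectangles. Therefore

$$C_n(Z)=(C_n\times\hat C_0)\cup(C_{n-1}\times\hat C_1)_{n\text{ odd}}\cup(C_{n-2}\times\{y\}).$$

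We claim that

$$W_n(Z)=(W_n\times\hat C_0)\cup(W_{n-1}\times\hat C_1)_{n\text{ even}}\cup(C_{n-1}\times\hat W_1)\cup(W_{n-2}\times\{y\})_{n>2}.$$

The right-hand side is closed and contains $Z^{(n)}\setminus C_n(Z)$. Conversely, $Z^{(n)}\setminus C_n(Z)$ contains

$$(V_n\times\hat U_0)\cup(V_{n-1}\times\hat U_1)_{n\text{ even}}\cup(U_{n-1}\times\hat V_1)\cup(V_{n-2}\times\{y\})_{n>2},$$

which is dense in the right-hand side. This proves the claim.

We now intersect $C_n(Z)$ and $W_n(Z)$ fibrewise over the points of $\hat C_0$.

| Point of $Y$ | Fibre of $C_n(Z)$ | Fibre of $W_n(Z)$ | Intersection |
|---|---|---|---|
| in $\hat C_0\setminus Y'$ | $C_n$ | $W_n$ | $X^{(n+1)}$ |
| in $\hat C_1\setminus\{y\}$, $n$ odd | $C_{n-1}$ | $W_n$ | $W_n$ |
| in $\hat C_1\setminus\{y\}$, $n$ even | $C_n$ | $W_{n-1}$ | $C_n$ |
| in $\hat W_1\setminus\{y\}$ | $C_n$ | $C_{n-1}$ | $C_n$ |
| $y$, $n=2$ | $C_0$ | $X'$ | $X'$ |
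| $y$, $n>2$ | $C_{n-2}$ | $W_{n-2}$ | $X^{(n-1)}$ |

The last column lists exactly the fibres of (3) for $n+1$, which completes the induction. In particular, $Z^{(k+2)}\supseteq X^{(k)}\times\{y\}$ for $k\ge1$. ∎

## Appendix B: Proofs for Section 5

*Proof of Lemma 5.* A model of $\mathcal O$ and $\mathfrak D$ induces a labelling of the required kind. Conversely, let $\lambda$ be such a labelling.

*Case 1: $\mathcal O$ is a uGF(=) ontology.* For each fact $\beta\in\mathfrak D$, choose a model $\mathfrak A_\beta$ of $\mathcal O$ and $\{\beta\}$ that induces $\lambda$ on $\{\beta\}$. Rename elements so that distinct $\mathfrak A_\beta$ and $\mathfrak A_\gamma$ share only the constants common to $\beta$ and $\gamma$. A non-empty tuple that lies in both then has the same $\ell$-type in both. Let $\mathfrak B=\bigcup_\beta\mathfrak A_\beta$.

We show by induction that every open formula $\varphi$ of depth at most $\ell$ has the same truth value in $\mathfrak B$ and in $\mathfrak A_\beta$ at all tuples $\bar c$ from $\mathfrak A_\beta$. For atoms, this follows from the agreement of types. The Boolean cases are immediate.

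Let $\varphi=\exists\bar y(\alpha\wedge\chi)$, and let $\bar c$ list the values of its free variables. By induction, a witness in $\mathfrak A_\beta$ is a witness in $\mathfrak B$. Conversely, the guard atom of a witness in $\mathfrak B$ belongs to some $\mathfrak A_\gamma$. By induction, $\mathfrak A_\gamma\models\varphi(\bar c)$. The non-empty tuple $\bar c$ lies in both $\mathfrak A_\beta$ and $\mathfrak A_\gamma$, so $\mathfrak A_\beta\models\varphi(\bar c)$.

Thus $\psi$ holds throughout $\mathfrak B$, and $\mathfrak B$ contains $\mathfrak D$.

*Case 2: $\mathcal O$ is a uGC₂(=) ontology.* Call two distinct elements *neighbours* if they occur together in an atom. Let $a$ have $\ell$-type $t$, and let $s$ be an $(\ell-1)$-type of a pair of neighbours. Then $t$ determines the number of neighbours $b$ such that $(a,b)$ has type $s$, truncated at $N$. Denote this number by $m(t,s)$.

Start with $\mathfrak D$ and add all atoms listed in its labels. This creates no new pairs of neighbours. Call $b$ an *$s$-neighbour* of $a$ if $\lambda(a,b)$ entails $s$. If $m=m(\lambda(a),s)<N$, then $a$ has at most $m$ such neighbours. Otherwise, $m+1$ facts would form a patch on which no model induces $\lambda$.

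Suppose $a$ has fewer than $m(\lambda(a),s)$ $s$-neighbours. Take a model of $\mathcal O$ with an element $a'$ of type $\lambda(a)$, and a neighbour $b'$ such that $(a',b')$ has type $s$. Add a fresh neighbour $b$ of $a$, copying the atoms on $\{a',b'\}$. Label $b$, $(a,b)$ and $(b,a)$ with the $\ell$-types of their counterparts. The new element exceeds none of its own bounds, because its only pair is realized in a model.

Repeat this step fairly, and let $\mathfrak B$ be the limit. In $\mathfrak B$, the number of $s$-neighbours of each $a$, truncated at $N$, equals $m(\lambda(a),s)$.

By induction on quantifier depth, an open formula of depth at most $\ell$ holds at an element, or at a pair of neighbours, iff it belongs to the label. For a counting quantifier at $a$, the possible witnesses are $a$ itself and its neighbours. By induction, the labels determine which of them are witnesses, and the truncated counts are those prescribed by $\lambda(a)$. A formula about a pair is a Boolean combination of atoms and of formulas about single elements, so the claim follows for pairs too.

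Every label of an element contains $\psi$. Hence $\mathfrak B$ is a model of $\mathcal O$ and $\mathfrak D$. ∎
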